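# Operator Splitting Based on Replayed Dynamic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to find a zero of a sum of $m$ maximal monotone operators through their resolvents. Known splitting methods with error $O(1/T)$ after $T$ passes store at least $m-1$ vectors. This is necessary for linear fixed-point iterations that call each resolvent once, and it has been open whether further calls can replace memory. We answer this question in two parts. For fixed-point iterations they cannot: $m-1$ vectors are necessary for any finite number of calls, even with nonlinear updates. Outside that class they can: for every $\eta>0$, we reach relative error $1/N$ in $O(N^{1+\eta})$ passes with $O(\log N)$ vectors, whatever $m$ is. The method rebuilds the dynamic regularizers of FedDyn from a short list of server models. It gives a federated algorithm for nonsmooth minimax problems in which devices keep no state. Its round complexity is optimal among linear-span methods up to a factor $N^{\eta}$, for every number of devices and every participation level.

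## 1 Introduction

Lions & Mercier (1979) showed that Douglas–Rachford splitting finds a zero of a sum of two maximal monotone operators. The method has three attractive characteristics. First, it uses each operator only through its *resolvent*, so it applies to nonsmooth and constrained problems. Second, it needs *no potential function*, so it covers games and variational inequalities. Third, it converges with a *constant step size*.

These properties extend to $m$ operators at a cost in memory, which is called lifting. The method of Spingarn (1983) stores $m$ vectors. Ryu (2020) proved that one vector is not enough for three operators. Malitsky & Tam (2023) proved that exactly $m-1$ vectors are needed by linear fixed-point iterations that are *frugal*, meaning that each resolvent is called once per iteration. These results leave open whether additional calls can be exchanged for memory.

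*A Memory Dilemma.* The question matters in cross-device federated learning (FL), where each operator belongs to a device, $m$ is very large, and devices cannot be expected to keep state (Kairouz et al., 2021). With one vector per device, relative error $1/N$ takes $O(N)$ passes. With memory independent of $m$, the best guarantees we know for general monotone operators need order $N^2$ rounds, however many devices are active.

*Replayed Regularization.* We start from FedDyn (Acar et al., 2021). There, a device exactly minimizes its loss plus a linear and a quadratic penalty. The optimality condition turns the displacement of its model into a gradient, which becomes the next linear penalty. The state of a device is therefore a function of the server models it has received, and could be recomputed from them. The full history is too long to send. We show that a stretch of history which solves a regularized problem can be replaced by its last model, provided that the device uses a larger quadratic penalty with that model. Doing this recursively leaves a history of logarithmic length.

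**Contributions.**

- We present ReDyn, a splitting method with $O(\log N)$ vectors at the server and no state at the devices. With $P$ devices per round it reaches relative error $1/N$ in $O\big(N^{1+\eta}(1+\min\{N,\sqrt m\}/P)\big)$ rounds. It needs no smoothness or similarity. Up to $N^\eta$, this matches a lower bound for linear-span methods with unlimited memory.
- For strongly monotone and cocoercive operators with condition number $\kappa$, we obtain a linear rate governed by $\kappa^{1/2+\eta}$, with speedup linear in $P$ up to $P=\sqrt m$.
- We prove that fixed-point iterations need $m-1$ vectors without assuming frugality or linearity. This holds already for gradients of smooth strongly convex functions.

**Related Work.** The closest results on memory are those of Ryu (2020) and Malitsky & Tam (2023). Morin et al. (2024) extend the frugal theory to forward evaluations. Passty (1979) and Bianchi (2016) use constant memory together with vanishing step sizes. Stochastic subgradient methods for saddle problems also use constant memory and have error $O(1/\sqrt T)$ (Nemirovski et al., 2009).

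Two special cases were already understood. For *minimization*, Moreau smoothing followed by acceleration is nearly optimal and needs no device state (Woodworth & Srebro, 2016; Woodworth et al., 2018). That approach depends on a potential function. For *Lipschitz* operators, variance-reduced forward methods give rates that scale with the Lipschitz constant (Alacaoglu & Malitsky, 2022; Zhou, 2026). Our main guarantee assumes neither structure.

Among stateful methods, FedDyn is closely related to Point-SAGA (Defazio, 2016), which has been extended to saddle problems (Luo et al., 2019) and to minibatches (Condat & Richtárik, 2024).

We borrow several tools. The primal-dual operator and the relative error criterion come from the proximal point literature (Rockafellar, 1976; Solodov & Svaiter, 1999). Nested control variates appear in Zhou et al. (2018). Streaming algorithms recompute weights from a stored history (Assadi et al., 2019), and checkpointing exchanges time for logarithmic memory (Griewank, 1992). What we add is the compression of that history for monotone operators.

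## 2 Method

Device $k\in[m]$ holds a maximal monotone operator $A_k$ on $\mathbb R^d$ and can evaluate its resolvents $(I+\gamma A_k)^{-1}$, $\gamma>0$. In each round the server contacts at most $P$ devices of its choice. The goal is to solve

$$0\in\frac1m\sum_{k\in[m]}A_k(\theta).$$

We write $\bar g=\frac1m\sum_k g_k$. We assume that there are $\theta_*$ and $g_k^*\in A_k(\theta_*)$ with $\bar g^*=0$. For an initial model $\theta_{\rm in}$, let $R,G>0$ satisfy

$$\|\theta_{\rm in}-\theta_*\|\le R,\qquad \frac1m\sum_k\|g_k^*\|^2\le G^2 .$$

Given a linear term $h$, a server model $\theta$ and a penalty $\alpha>0$, the FedDyn device step is

$$y=(I+A_k/\alpha)^{-1}(\theta+h/\alpha),\qquad \Phi_k^\alpha(h,\theta)\triangleq h-\alpha(y-\theta)\in A_k(y).\tag{1}$$

When $A_k=\partial L_k$, the point $y$ minimizes $L_k(y)-\langle h,y\rangle+\frac\alpha2\|y-\theta\|^2$.

**ReDyn Method.** Fix an integer $K\ge2$ and a target $N\ge1$. Set

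$$\delta=\frac1{64K^2},\quad n=1+\Big\lceil 2K\ln\frac{6K}{\delta}\Big\rceil,\quad \alpha_j=\frac\delta2K^j,\quad B_j=\Big(\frac{\alpha_{j-1}}{\delta^2}\Big)^2=1024K^{2j+2}.\tag{2}$$

Let $J$ be the least integer with $\alpha_J\ge N$, and let $\operatorname{mix}(a,b)=\frac1Ka+(1-\frac1K)b$. Unless stated otherwise, Algorithm 1 is run on the rescaled operators $(R/G)A_k$, which have the same solutions.

---

**Algorithm 1: Replayed Dynamic Regularizer (ReDyn)**

**Output:** $\mathrm{Solve}(J,\theta_{\rm in},\theta_{\rm in},0)$.

**Server,** $\mathrm{Solve}(j,c,\theta^0,s)$:

1. If $j=0$, return $c-\alpha_0s$.
2. Create an empty list $\Lambda_j$.
3. For $i=1,\dots,n$:
   - If $B_j\ge m$, select every device once. Otherwise draw $B_j$ devices independently and uniformly.
   - Send them $\Lambda_J,\dots,\Lambda_j$. Let $s^i$ be $s$ plus the average reply.
   - Set $\theta^i=\mathrm{Solve}\big(j-1,\operatorname{mix}(c,\theta^{i-1}),\theta^{i-1},s^i\big)$ and append it to $\Lambda_j$.
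4. Return $\theta^n$ and delete $\Lambda_j$.

**Device $k$,** on receiving $\Lambda_J,\dots,\Lambda_j$:

1. Set $h=g=0$.
2. For $l=J,J-1,\dots,j$:
   - Set $g_{\rm old}=g$.
   - For each $\theta$ in $\Lambda_l$, in order, set $g\leftarrow\Phi_k^{\alpha_{l-1}}(\operatorname{mix}(h,g),\theta)$.
   - Set $h\leftarrow\operatorname{mix}(h,g)$.
3. Reply $g-g_{\rm old}$ and erase all variables.

---

The server stores $O(nJ)$ vectors. A contacted device receives at most $nJ$ vectors, evaluates one resolvent for each, and returns one vector.

*Intuitive Justification.* A call at level $j$ approximates a proximal step of length $\alpha_j$ in the model and all linear terms jointly. It does so by taking $n$ steps of length $\alpha_j/K$. After an exact proximal step, the new linear terms are given by Eq. (1), applied to the old linear terms and the new model. The intermediate models are then no longer needed. Each level costs a factor $n/K=O(\log K)$ in time, and there are about $\log N/\log K$ levels.

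*Key Property of Algorithm 1.* The map $\Phi_k^\alpha$ can amplify an error in $\theta$ by a factor $\alpha$, so replaying an inexact model appears unstable. However, the map is nonexpansive in $h$. We show that the returned model is the *exact* result of a proximal step from a slightly perturbed point. The replay error is then no larger than that perturbation, for every $\alpha$. Hence a single tolerance $\delta$, depending only on $K$, works at every level.

### 2.1 Convergence Analysis of ReDyn

We give results for monotone, convex-concave and strongly monotone problems. Let $M=\min\{N,\sqrt m\}$.

**Theorem 1.** *For every $\eta\in(0,\frac12]$ there is a $K$ for which the following hold, with implied constants depending only on $\eta$.*

- ***Maximal monotone $\{A_k\}$.*** *Algorithm 1 uses $O(\log 2N)$ vectors and*
$$O\Big(N^{1+\eta}\Big(1+\frac{M^{1-\eta}}P\Big)\Big)$$
*rounds. For its output $\theta$ there are points $y_k$ and $g_k\in A_k(y_k)$ such that*
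$$E\Big[\frac{\|\theta-\theta_*\|^2}{R^2}+N^2\Big(\frac{\|\bar g\|^2}{G^2}+\frac1m\sum_k\frac{\|y_k-\theta\|^2}{R^2}\Big)\Big]\le3.\tag{3}$$

- ***Convex-concave $\{L_k\}$.*** *Let $\theta=(x,\nu)$ and $\ell=\frac1m\sum_kL_k$, with each $L_k$ finite, convex in $x$ and concave in $\nu$. Suppose that all values of $A_k=\partial_xL_k\times\partial_\nu(-L_k)$ have norm at most $G$. The same output satisfies*
$$E\,\mathrm{Gap}(\theta)\le\frac{10GR}N,\qquad \mathrm{Gap}(\theta)\triangleq\sup_{\|(x',\nu')-\theta_*\|\le R}\big[\ell(x,\nu')-\ell(x',\nu)\big].$$

- ***$\mu$-strongly monotone and $\frac1L$-cocoercive $\{A_k\}$.*** *Let $\kappa=L/\mu$. After $t$ stages, the restarted method of Appendix A.3 satisfies*
$$E\|\theta-\theta_*\|^2\le4^{-t}\Big(R^2+\frac{G^2}{\mu L}\Big).$$
*It uses $O(t+\log2\kappa)$ vectors and $O\big(\frac mP+\kappa^{1/2+\eta}(1+\frac{\sqrt m}P)\big)$ rounds per stage.*

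*With $K=\lceil\ln N\rceil$ and $N\to\infty$, the first two accuracy guarantees hold with $O(\log^2N)$ vectors and $N^{1+o(1)}(1+M/P)$ rounds.*

Eq. (3) says that the device models agree with the server model to $O(R/N)$, and that their operator values cancel to $O(G/N)$. For $m\ge N^2$, the bound becomes $O(N^{1+\eta}+N^2/P)$, independently of the population size. The proof also allows every device to be selected at every step. This gives a deterministic method with $O(N^{1+\eta})$ passes.

**ReDyn vs. FedDyn.** FedDyn stores a vector on every device and solves one local problem per contact. ReDyn stores none and solves logarithmically many. A replayed regularizer is also always current, whereas a stored one is about $m/P$ rounds old. This leads to a better dependence on $P$.

The table gives the rounds needed to halve the error in the strongly monotone, cocoercive case. The second row is stated for gradients in the cited paper, but its proof uses only these two operator properties.

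| Method | Vectors stored | Rounds |
|---|---|---|
| Variance-reduced forward steps (Beznosikov et al., 2023) | $O(1)$ | $m/P+\kappa$ |
| Minibatch Point-SAGA (Condat & Richtárik, 2024) | $O(m)$ | $m/P+\sqrt{m\kappa/P}$ |
| ReDyn, $t$ stages | $O(t+\log2\kappa)$ | $m/P+\kappa^{1/2+\eta}(1+\sqrt m/P)$ |

For $\kappa=m^2$ and $P=\sqrt m$, the three bounds are $m^2$, $m^{5/4}$ and $m^{1+2\eta}$. For $P=1$ or $P=m$, the stateful bound is smaller than ours by a factor of at most $O(\kappa^\eta)$.

## 3 Lower Bounds

**Stationary vs. Nonstationary Methods.** The memory and the penalties of ReDyn depend on the target accuracy. We now show that no fixed iteration with small memory can represent exact solutions.

**Definition 1.** A *stationary scheme* with $r$ real variables and $q$ calls consists of indices $k_1,\dots,k_q\in[m]$ and maps $Q_i,\gamma_i,U,S$. From a state $z\in\mathbb R^r$ it computes

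$$y_i=(I+\gamma_iA_{k_i})^{-1}(Q_i),\qquad i=1,\dots,q,$$

where $Q_i\in\mathbb R^d$ and $\gamma_i>0$ are locally Lipschitz functions of $(z,y_1,\dots,y_{i-1})$. The next state is $U(z,y_1,\dots,y_q)$ and the output is $S(z,y_1,\dots,y_q)$. The maps $U$ and $S$ are arbitrary. The scheme *encodes* an instance if it has a fixed point and its output at every fixed point is a solution.

A linear resolvent splitting with $p$-fold lifting is the special case with $r=pd$, linear maps and constant $\gamma_i$. Any resolvent calls made by its solution map are counted among the $q$ calls.

**Theorem 2.** *Let $0<\mu<L$. If a stationary scheme encodes every $m$-tuple of gradients of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$, then $r\ge(m-1)d$.*

The method of Malitsky & Tam (2023) attains this bound. Additional calls and nonlinear updates therefore save no memory within this class.

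**Stateful vs. Stateless Devices.** Call a method *linear-span* if it starts at zero and forms vectors only by linear combinations and local resolvent calls. We put no limit on its memory, message size or local computation. The next bound adapts the construction of Woodworth & Srebro (2016) to rounds, and is included for comparison.

**Proposition 1.** *Let $m\ge2$ and $N\ge100$. A linear-span method that guarantees $E\,\mathrm{Gap}(\theta)\le10GR/N$ in every dimension, under the convex-concave assumptions of Theorem 1, needs $\Omega(N(1+M/P))$ rounds.*

Thus unlimited memory can improve on the $O(\log^2N)$-vector version of ReDyn by at most a factor $N^{o(1)}$.

## 4 Conclusion

We determined when resolvent calls can replace the $m-1$ vectors of operator splitting. They cannot do so in a stationary scheme. If dynamic regularizers are replayed from a compressed history, logarithmic memory suffices for a nearly optimal rate at every participation level. The results are theoretical, and the constants in Eq. (2) are large. We do not know whether the factor $N^{o(1)}$ can be made polylogarithmic, or whether a constant number of vectors can give a comparable rate.

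## References

- D. A. E. Acar, Y. Zhao, R. Matas Navarro, M. Mattina, P. N. Whatmough, V. Saligrama. Federated learning based on dynamic regularization. *ICLR*, 2021.
- A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- A. Beznosikov, E. Gorbunov, H. Berard, N. Loizou. Stochastic gradient descent-ascent: Unified theory and new efficient methods. *AISTATS*, 2023.
- P. Bianchi. Ergodic convergence of a stochastic proximal point algorithm. *SIAM J. Optim.*, 2016.
- L. Condat, P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.
- A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.
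- A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.*, 1992.
- P. Kairouz et al. Advances and open problems in federated learning. *Found. Trends Mach. Learn.*, 2021.
- P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- L. Luo, C. Chen, Y. Li, G. Xie, Z. Zhang. A stochastic proximal point algorithm for saddle-point problems. arXiv:1909.06946, 2019.
- Y. Malitsky, M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Program.*, 2023.
- M. Morin, S. Banert, P. Giselsson. Frugal splitting operators: Representation, minimal lifting, and convergence. *SIAM J. Optim.*, 2024.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
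- G. B. Passty. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *J. Math. Anal. Appl.*, 1979.
- R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.*, 1970.
- R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1976.
- E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 2020.
- M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
- J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 1983.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
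- B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
- Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

## A Proof

### A.1 Monotone Analysis

We work with the rescaled operators, so that $G=R$. For $z=(\theta,g)\in\mathbb R^d\times(\mathbb R^d)^m$, let $\|z\|^2=\|\theta\|^2+\frac1m\sum_k\|g_k\|^2$. We identify $b\in\mathbb R^d$ with $(b,0)$. Define

$$\mathcal T(\theta,g)=\big\{\big(\bar g,\,(y_k-\theta)_{k\in[m]}\big):\ g_k\in A_k(y_k)\text{ for all }k\big\}.$$

This is the sum of the maximal monotone operator $0\times A_1^{-1}\times\dots\times A_m^{-1}$ and the skew linear map $(\theta,g)\mapsto(\bar g,(-\theta)_k)$. It is therefore maximal monotone, and the resolvent

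$$\mathcal J_\alpha^b=\big(I+\alpha(\mathcal T+b)\big)^{-1}$$

is everywhere defined and nonexpansive (Bauschke & Combettes, 2017). By definition, $\mathcal J^{b+\xi}_\alpha(w)=\mathcal J^b_\alpha(w-\alpha\xi)$. The point $z_*=(\theta_*,g^*)$ is a zero of $\mathcal T$, so monotonicity gives

$$\|z-z_*\|^2+\alpha^2\|v\|^2\le\|z+\alpha v-z_*\|^2\qquad\text{for all }v\in\mathcal T(z).\tag{4}$$

We attach virtual variables to each call $\mathrm{Solve}(j,c,\theta^0,s)$: an *anchor* $w=(c,h)$ and a *start* $u^0=(\theta^0,g^0)$. The top call has $w=u^0=(\theta_{\rm in},0)$. Within a call at level $j\ge1$, define

$$w^i=(c^i,h^i)=\operatorname{mix}(w,u^{i-1}),\qquad g^i_k=\Phi_k^{\alpha_{j-1}}(h^i_k,\theta^i),\qquad u^i=(\theta^i,g^i).\tag{5}$$

The $i$-th subcall has anchor $w^i$ and start $u^{i-1}$.

The device routine computes Eq. (5) along the stack of open calls. It enters each level holding the $k$-th components of that call's anchor and start, and it leaves holding those of the current subcall. Its reply in iteration $i$ is therefore $g_k^{i-1}-g_k^0$.

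The first part of Theorem 1 follows from the next lemma.

**Lemma 1.** *Consider a call at level $j$ with any fixed anchor $w$, start $u^0=(\theta^0,g^0)$ and vector $s$. Let $b=s-\bar g^0$, and let $\theta$ be the returned model. There are $z=(\theta,g)$ and $v\in\mathcal T(z)$, determined by the samples drawn during the call, such that*

$$E\|z+\alpha_j(v+b)-w\|^2\le\delta^2\,\|\mathcal J^b_{\alpha_j}(w)-u^0\|^2 .$$

*Accuracy.* In the top call $b=0$ and $\|w-z_*\|^2\le2R^2$. Eq. (4) gives $\|\mathcal J^0_{\alpha_J}(w)-w\|\le\|w-z_*\|$. Applying Eq. (4) to the pair from Lemma 1, and then Minkowski's inequality, gives

$$E\big[\|z-z_*\|^2+\alpha_J^2\|v\|^2\big]\le(1+\delta)^2\|w-z_*\|^2\le3R^2 .$$

Since $\alpha_J\ge N$, undoing the rescaling proves Eq. (3).

*Cost.* Since $n=O(K\log K)$, we can choose $K$ with $n\le K^{1+\eta}$. Minimality of $J$ gives $X\triangleq K^J<128K^3N$. There are $n^{J-j}$ calls at level $j$, so the number of rounds is at most

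$$\sum_{j=1}^Jn^{J-j+1}\Big(1+\frac{\min\{m,B_j\}}P\Big)\le nX^{1+\eta}\Big(1+\frac{1024K^2}P\sum_{j=1}^J\min\big\{K^{j(1-\eta)},\,mK^{-j(1+\eta)}\big\}\Big).$$

The terms of the last sum increase by a factor of at least $\sqrt2$ while $K^j\le\sqrt m$. Those with $K^j>\sqrt m$ decrease by a factor of at least $2$. The sum is thus at most $6\min\{X,\sqrt m\}^{1-\eta}$. For an absolute constant $C$, the number of rounds is at most

$$CK^{10}N^{1+\eta}\big(1+M^{1-\eta}/P\big).$$

The memory is $O(nJ)=O(K\log(KN))$ vectors.

For $K=\lceil\ln N\rceil$, take $\eta=\ln(n/K)/\ln K$, which tends to zero. The same estimates prove the last sentence of Theorem 1. $\square$

To prove Lemma 1, we need to control the replay error and the exact inner iteration.

**Lemma 2.** *Let $z=(\theta,g)$, $v\in\mathcal T(z)$, $w=(c,h)$ and $p=z+\alpha(v+b)-w$. Let $u=\big(\theta,(\Phi_k^\alpha(h_k,\theta))_k\big)$. Then*

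$$\|z-\mathcal J_\alpha^b(w)\|\le\|p\|,\qquad\|u-\mathcal J^b_\alpha(w)\|\le2\|p\|.$$

**Lemma 3.** *The map $F(u)=\mathcal J^b_{\alpha/K}(\operatorname{mix}(w,u))$ is a $(1-\frac1K)$-contraction with fixed point $\mathcal J^b_\alpha(w)$.*

**Proof of Lemma 1.** We use induction on $j$. Write $z^\circ=\mathcal J^b_{\alpha_j}(w)$ and $D=\|z^\circ-u^0\|$.

For $j=0$ we have $\theta=c-\alpha_0s$. Take $g_k=\Phi_k^{\alpha_0}(h_k,\theta)$, and form $v$ from the points $y_k$ in Eq. (1). The device components of $p=z+\alpha_0(v+b)-w$ vanish, and its first component is $\alpha_0(\bar g-\bar g^0)$. By Lemma 2,

$$\|p\|\le\alpha_0\|z-u^0\|\le\alpha_0(\|p\|+D).$$

Since $\alpha_0=\delta/2$, this gives $\|p\|\le\delta D$.

Now let $j\ge1$. Put $\alpha'=\alpha_{j-1}$, and let $F$ be the map of Lemma 3 with $\alpha=\alpha_j$. Write $\|Y\|_2=(E\|Y\|^2)^{1/2}$ and $e_i=\|u^i-z^\circ\|_2$, so that $e_0=D$.

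The $i$-th subcall has $s^i-\bar g^{i-1}=b+\xi^i$, where $\xi^i$ is the sample mean of $g^{i-1}_k-g^0_k$ minus its mean over all devices. If every device is selected, $\xi^i=0$. Otherwise its conditional second moment is at most $\|u^{i-1}-u^0\|^2/B_j$. In either case, Eq. (2) gives

$$\alpha'\|\xi^i\|_2\le\delta^2(e_{i-1}+D).\tag{6}$$

The distance from the start of this subcall to its target satisfies

$$\|\mathcal J_{\alpha'}^{b+\xi^i}(w^i)-u^{i-1}\|\le\alpha'\|\xi^i\|+\|F(u^{i-1})-u^{i-1}\|\le\alpha'\|\xi^i\|+2\|u^{i-1}-z^\circ\|.$$

Condition on everything before the subcall, including $\xi^i$, and apply the induction hypothesis. It provides $z^i$, with first component $\theta^i$, and $v^i\in\mathcal T(z^i)$. With $p^i=z^i+\alpha'(v^i+b)-w^i$, it states that

$$\|p^i+\alpha'\xi^i\|_2\le\delta\big(\alpha'\|\xi^i\|_2+2e_{i-1}\big).$$

Together with Eq. (6), this gives

$$\|p^i\|_2\le2\delta e_{i-1}+2\delta^2(e_{i-1}+D)\le3\delta e_{i-1}+2\delta^2D.\tag{7}$$

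Lemma 2 gives $\|u^i-F(u^{i-1})\|\le2\|p^i\|$. By Lemma 3, Eq. (7) and $6\delta\le\frac1{2K}$,

$$e_i\le\Big(1-\frac1{2K}\Big)e_{i-1}+4\delta^2D,\qquad\text{so}\qquad e_i\le\Big(\exp\Big(-\frac i{2K}\Big)+8K\delta^2\Big)D.\tag{8}$$

Choose $(z,v)=(z^n,v^n)$. The first component of $z$ is the returned model. Since $\alpha_j=K\alpha'$ and $Kw^n=w+(K-1)u^{n-1}$,

$$z^n+\alpha_j(v^n+b)-w=(K-1)(u^{n-1}-z^n)+Kp^n .$$

Lemmas 2 and 3 give $\|u^{n-1}-z^n\|_2\le2e_{n-1}+\|p^n\|_2$. By Eqs. (7) and (8),

$$\begin{aligned}
\|z^n+\alpha_j(v^n+b)-w\|_2&\le2Ke_{n-1}+2K\|p^n\|_2\\
&\le3Ke_{n-1}+4K\delta^2D\\
&\le\Big(3K\exp\Big(-\frac{n-1}{2K}\Big)+26K^2\delta^2\Big)D.
\end{aligned}$$

By Eq. (2), each term in the last parentheses is at most $\delta/2$. $\square$

It remains to prove the two auxiliary lemmas.

**Proof of Lemma 2.** By definition $z=\mathcal J^b_\alpha(w+p)$, which gives the first bound. Let $y_k$ be the points that define $v$. Let $g_k'=\Phi_k^\alpha(h_k,\theta)\in A_k(y_k')$ be as in Eq. (1). Then

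$$p_k=g_k+\alpha(y_k-\theta)-h_k=(g_k-g_k')+\alpha(y_k-y_k').$$

Monotonicity of $A_k$ gives $\|g_k-g_k'\|^2\le\langle p_k,g_k-g_k'\rangle$, so $\|g_k-g_k'\|\le\|p_k\|$. The first components of $u$ and $z$ agree. Hence $\|u-z\|\le\|p\|$, and the second bound follows. $\square$

**Proof of Lemma 3.** The contraction factor follows from nonexpansiveness of the resolvent. For $z^\circ=\mathcal J^b_\alpha(w)$,

$$\operatorname{mix}(w,z^\circ)-z^\circ=\frac{w-z^\circ}K\in\frac\alpha K(\mathcal T+b)(z^\circ),$$

so $F(z^\circ)=z^\circ$. $\square$

### A.2 Convex-Concave Analysis

The operators $A_k$ are maximal monotone (Rockafellar, 1970), and each $L_k$ is $G$-Lipschitz in each block. Let $y_k=(x_k,\nu_k)$ and $g_k$ be as in Eq. (3). For any $\theta'=(x',\nu')$,

$$\begin{aligned}
L_k(x,\nu')-L_k(x',\nu)&\le L_k(x_k,\nu')-L_k(x',\nu_k)+2G\|y_k-\theta\|\\
&\le\langle g_k,y_k-\theta'\rangle+2G\|y_k-\theta\|\\
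&\le\langle g_k,\theta-\theta'\rangle+3G\|y_k-\theta\|.
\end{aligned}$$

The second line uses convexity in $x$ and concavity in $\nu$. Averaging over $k$ and taking the supremum gives

$$\mathrm{Gap}(\theta)\le\|\bar g\|\big(\|\theta-\theta_*\|+R\big)+\frac{3G}m\sum_k\|y_k-\theta\|.$$

By Cauchy–Schwarz and Eq. (3), its expectation is at most $(3+4\sqrt3)GR/N\le10GR/N$. $\square$

### A.3 Strongly Monotone Analysis

Here we rescale the operators by $1/\sqrt{\mu L}$ and set $N=32\sqrt\kappa$. Lemmas 1–3 do not depend on the scaling.

The restarted method begins at $u_{(0)}=(\theta_{\rm in},0)$. Given $u_{(t)}=(\theta_{(t)},g_{(t)})$, it computes $\bar g_{(t)}$ in one full pass and sets

$$\theta_{(t+1)}=\mathrm{Solve}\big(J,\theta_{(t)},\theta_{(t)},\bar g_{(t)}\big),\qquad g_{(t+1),k}=\Phi_k^{\alpha_J}\big(g_{(t),k},\theta_{(t+1)}\big).$$

The server adds $\theta_{(1)},\dots,\theta_{(t)}$ to each message. A device first rebuilds $g_{(t),k}$ from these models, and then starts its routine with $h=g=g_{(t),k}$. The call therefore has anchor and start $u_{(t)}$, and $b=0$. The memory and round bounds follow from Appendix A.1. The rate follows from the next lemma.

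**Lemma 4.** *Every $v\in\mathcal T(z)$ satisfies $\|z-z_*\|\le8\sqrt\kappa\,\|v\|$.*

Since $\alpha_J\ge32\sqrt\kappa$, Lemma 4 and Eq. (4) give $\|\mathcal J^0_{\alpha_J}(w)-z_*\|\le\frac14\|w-z_*\|$. By Lemmas 1 and 2,

$$\|u_{(t+1)}-z_*\|_2\le\Big(\frac14+2\delta\Big)\|u_{(t)}-z_*\|_2\le\frac12\|u_{(t)}-z_*\|_2 .$$

As $\|u_{(0)}-z_*\|^2\le R^2+G^2/(\mu L)$, this proves the third part of Theorem 1. $\square$

**Proof of Lemma 4.** The rescaled operators are both strongly monotone and cocoercive with constant $\kappa^{-1/2}$. Let

$$\sigma^2=\frac1m\sum_k\big(\|y_k-\theta_*\|^2+\|g_k-g_k^*\|^2\big).$$

Using $\bar g^*=0$,

$$\langle v,z-z_*\rangle=\frac1m\sum_k\langle g_k-g_k^*,y_k-\theta_*\rangle\ge\frac{\sigma^2}{2\sqrt\kappa}.$$

The triangle inequality gives $\|z-z_*\|\le\sigma+\|v\|$. If $\|z-z_*\|\le2\|v\|$, the claim holds. Otherwise $\sigma\ge\frac12\|z-z_*\|$, and the claim follows from the display by Cauchy–Schwarz. $\square$

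### A.4 Memory Lower Bound

We prove Theorem 2 by a dimension count. Consider separable operators $A_k(\theta)=(\varphi_{k,a}(\theta_a))_{a\in[d]}$ with

$$\varphi_{k,a}(t)=\frac{\mu+L}2\,t+\sum_{l=0}^q\omega_{k,a,l}\,(\tanh t)^l .$$

Let $\Omega$ be the set of coefficient arrays that satisfy

$$|\omega_{k,a,l}|<\frac{L-\mu}{4(q+1)^2}\quad\text{for all }k,a,l,\qquad\sum_k\omega_{k,a,0}=0\quad\text{for all }a.$$

This is a nonempty relatively open subset of a subspace of dimension $md(q+1)-d$. For $\omega\in\Omega$, each derivative $\varphi'_{k,a}$ is within $(L-\mu)/8$ of $(\mu+L)/2$. So the instance belongs to the class of Theorem 2, and its unique solution is $0$.

**Lemma 5.** *Let $\omega\in\Omega$, and let $y_1,\dots,y_q$ be the answers at a fixed point of the scheme. For every $(k,a)$ there is a call $i$ with $k_i=k$ and $(y_i)_a=0$.*

Choose a fixed point $z$ for each $\omega\in\Omega$. Label each number $(y_i)_a$ in one of three ways:

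- *zero*, if it equals $0$;
- *a repeat of call $i'$*, if it is nonzero and $i'<i$ is the first call with $k_{i'}=k_i$ and $(y_{i'})_a=(y_i)_a$;
- *new*, otherwise.

There are finitely many labelings. Fix one that occurs, and let $q_{k,a}$ be the number of new entries belonging to $(k,a)$. We reconstruct $\omega$ from the state $z$, the new entries, and the coefficients $\omega_{k,a,l}$ with $l>q_{k,a}$. These are

$$r+\sum_{k,a}q_{k,a}+\sum_{k,a}(q-q_{k,a})=r+mdq$$

real numbers.

The labeling and the new entries determine all answers $y_i$. Together with $z$, they determine all $Q_i$ and $\gamma_i$. As in Eq. (1), each displacement reveals an operator value:

$$A_{k_i}(y_i)=(Q_i-y_i)/\gamma_i .$$

We thus know $\varphi_{k,a}$ at its $q_{k,a}$ new entries. By Lemma 5 we also know it at $0$, from the first call with that label. These $q_{k,a}+1$ points are distinct and $\tanh$ is injective. A nonsingular Vandermonde system therefore determines $\omega_{k,a,0},\dots,\omega_{k,a,q_{k,a}}$.

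This procedure defines a locally Lipschitz map on an open subset of $\mathbb R^{r+mdq}$, namely the set where the new entries of each $(k,a)$ are distinct and nonzero. The images of the finitely many such maps cover $\Omega$. Locally Lipschitz maps do not increase Hausdorff dimension, so

$$md(q+1)-d\le r+mdq .$$

This is $r\ge(m-1)d$. $\square$

**Proof of Lemma 5.** Suppose that the claim fails for $(k,a)$. Add to $\varphi_{k,a}$ a smooth bump that is nonzero at $0$, vanishes at every $(y_i)_a$ with $k_i=k$, and has derivative at most $(L-\mu)/8$ in absolute value. The new instance is still in the class.

The equations $y_i+\gamma_iA_{k_i}(y_i)=Q_i$ remain true. By induction on $i$, all queries and answers from the same state are unchanged. That state is still a fixed point, and its output is still $0$. But the operators no longer sum to zero at $0$, so the scheme does not encode the new instance. This is a contradiction. $\square$

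### A.5 Round Lower Bound

We prove Proposition 1 with a minimization problem. Take $q$ chains, each of length $\tau$, where

$$1\le q\le\min\{m/2,\,N^2/10^4\},\qquad\tau=\lfloor N/(100\sqrt q)\rfloor .$$

Chain $a$ has coordinates $x_{a,1},\dots,x_{a,\tau}$, and $x_{a,0}$ denotes the constant $\beta=R/\sqrt{q\tau}$. Assign two disjoint groups of $\lfloor m/(2q)\rfloor$ devices to each chain. Their losses are

$$\frac G{\sqrt\tau}\sum_{i\text{ odd}}|x_{a,i}-x_{a,i-1}|\qquad\text{and}\qquad\frac G{\sqrt\tau}\sum_{i\text{ even}}|x_{a,i}-x_{a,i-1}|,$$

with $i\in[\tau]$. All other devices have zero loss.

The terms of each loss involve disjoint coordinates, so all subgradients have norm at most $G$. The minimum value is zero. It is attained when all coordinates equal $\beta$, at distance $R$ from the origin. If $x_{a,\tau}=0$, then chain $a$ contributes at least $G\beta/(4q\sqrt\tau)$ to $\ell$. If this holds for at least half of the chains, then

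$$\mathrm{Gap}\ge\frac{GR}{8\tau\sqrt q}>\frac{10GR}N .$$

Suppose that all vectors the server has held vanish on chain $a$ beyond position $p$. A resolvent of a device on that chain acts separately on its disjoint links, and maps a pair of zero coordinates to zero. So no amount of local computation produces a nonzero coordinate beyond position $p+1$. Other devices do not advance chain $a$.

Each round therefore advances at most $\min\{P,q\}$ chains, by one position each. Completing more than half of the chains takes more than $q\tau/(2\min\{P,q\})$ rounds, for every realization of the method's randomness.

The choice $q=1$ gives $\Omega(N)$ rounds. The choice $q=\min\{\lfloor m/2\rfloor,\lfloor N^2/10^4\rfloor\}$ gives $\Omega(NM/P)$ rounds. The larger of these two bounds proves the proposition. $\square$
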